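# The Exact Bias-Risk Frontier of Kernel Discrepancy Estimation: MMD, HSIC, KSD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel discrepancies are standard tools for comparing distributions. The three most common ones (maximum mean discrepancy, Hilbert-Schmidt independence criterion and kernel Stein discrepancy; MMD, HSIC, KSD) were recently shown to have the minimax lower bound $n^{-1/2}$ on general topological spaces. That bound concerns the total error. It leaves open how much of the error must be bias, the part that averaging cannot remove. In this work, we determine the least worst-case bias among estimators with root mean squared error at most $e^v n^{-1/2}$, for every sequence $v\to\infty$. It equals $(1+o(1))\beta\sigma/k$, where $\beta=0.2801\ldots$ is Bernstein's constant, $\sigma$ is the largest slope of the discrepancy at its zeros, and $k\le n$ is determined by an explicit entropy equation. For MMD, the result holds for every bounded kernel with a separable reproducing kernel Hilbert space, on any domain. In particular, every rate-optimal estimator has bias of order $n^{-1/2}$, polynomially large variance reduces the bias only by a factor of order $\sqrt{\ln n}$, and the smallest possible bias $\beta\sigma/n$ requires exponentially large variance.

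**Keywords:** maximum mean discrepancy, Hilbert-Schmidt independence criterion, kernel Stein discrepancy, bias-variance trade-off, Bernstein's constant, perturbations

## 1 Introduction

Kernel discrepancies compare probability measures through their embeddings into a reproducing kernel Hilbert space (RKHS). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012). Comparing a joint law with the product of its marginals gives the Hilbert-Schmidt independence criterion (HSIC; Gretton et al., 2005; Pfister et al., 2018). A kernel under which a target is embedded at the origin gives the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016).

All three can be estimated at the rate $n^{-1/2}$ under moment conditions. Matching lower bounds were obtained for MMD by Tolstikhin et al. (2016), for HSIC by Kalinke and Szabó (2024), and for KSD by Cribeiro-Ramallo et al. (2025) and Gogolashvili (2026). Cribeiro-Ramallo, Kalinke and Szabó (2026), henceforth CKS, gave a common proof on general topological spaces. They start from a distribution $P_0$ at which the discrepancy vanishes and perturb it to $(1+t\varphi)P_0$. The discrepancy becomes $C_\varphi|t|$, and Le Cam's method with two values of $t$ gives the rate.

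These results do not separate bias from random fluctuation. The distinction matters when estimates from mini-batches or from separate machines are averaged, since only the fluctuation is reduced. The squared discrepancies have unbiased estimators, but MMD itself has none (Bińkowski et al., 2018). For functionals without unbiased estimators, driving the bias to zero is known to make the variance diverge under general conditions (Doss and Sethuraman, 1989; Hirano and Porter, 2012). Derumigny and Schmidt-Hieber (2023) give general tools for quantitative trade-offs. We ask how far the lower bound $n^{-1/2}$ holds for the bias alone, and make the following **contributions**.

1. We prove a lower bound on the bias of MMD, HSIC and KSD estimators in terms of their risk. It allows unbounded kernels and needs no topology.
2. We construct estimators that attain this bound, including its constant, from risk just above $n^{-1/2}$ to unrestricted risk. This covers MMD with any bounded kernel, HSIC with the usual continuous kernels, and KSD with possibly unbounded Stein kernels.

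The resulting constant is Bernstein's constant times the supremum of $C_\varphi$ over normalized perturbations. Thus a single perturbation direction, as used by CKS, determines the frontier exactly, even in an infinite-dimensional RKHS.

Several of our tools have precedents. Estimating a non-smooth functional through an unbiasedly estimable approximation goes back at least to Lepski et al. (1999); Jiao et al. (2018) treat the $L_1$ distance in this way. The closest sharp result that we know is by Cai and Low (2011), who found Bernstein's constant in the minimax risk for the $\ell_1$ norm of a bounded Gaussian mean. Polyanskiy and Wu (2019) use analytic continuation in functional estimation. Lemmas B.4 and B.6 are quantitative forms of Bernstein-Walsh theory on the simplex (Siciak, 1962; Baran, 1992), and Lemma B.3 uses random projections in the manner of Johnson and Lindenstrauss (1984).

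Section 2 fixes the notation and Section 3 states the results. Appendix A contains the proofs, Appendix B the auxiliary lemmas, and Appendix C the external results.

## 2 Notations

**General:** For positive sequences, $a_n\sim b_n$ means $a_n/b_n\to1$. The letters $C,c$ denote positive constants that may change between occurrences. They do not depend on the sample sizes, the risk budget, or the distribution within the class considered. The probability simplex in $\mathbb R^S$ is $\Delta_S$. "Type $\omega$" means entire of exponential type at most $\omega$. Bernstein's constant is (Theorem C.1)
$$\beta=\inf_{B\text{ of type }1}\ \sup_{x\in\mathbb R}\big||x|-B(x)\big|=0.2801\ldots$$
On the complexification of a real Hilbert space, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $\|x+iy\|^2=\|x\|^2+\|y\|^2$.

**Kernels:** Domains are measurable spaces, for instance topological spaces with their Borel sets, and products carry the product $\sigma$-algebra. Every kernel $K$ is measurable and has a separable RKHS $\mathcal H_K$. Its mean embedding and feature diameter are
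$$\mu_K(P)=\mathbb E_PK(\cdot,X),\qquad D_K=\sup_{x,y}\|K(\cdot,x)-K(\cdot,y)\|.$$

**Kernel discrepancies:** Each discrepancy has the form $F=\|\Theta\|$.

- For MMD, $\Theta(P,Q)=\mu_K(P)-\mu_K(Q)$.
- For HSIC, $K=\otimes_{i=1}^dK_i$ with fixed $d\ge2$, and $\Theta(P)=\mu_K(P)-\otimes_{i=1}^d\mu_{K_i}(P|_i)$, where $P|_i$ is the $i$-th marginal.
- For KSD, $K=K_{P_0}$ is a Stein kernel, so $\mu_K(P_0)=0$, and $\Theta(P)=\mu_K(P)$.

For MMD and KSD we put $d=1$ and $K_1=K$. The distributions range over a class $\mathcal P$ on which these embeddings exist. We write $\mathbf P$ for the argument of $F$, which is either $P\in\mathcal P$ or $(P,Q)\in\mathcal P^2$. For MMD we observe independent i.i.d. samples of sizes $n\le m$. For HSIC and KSD there is one sample of size $n$; we then set $m=\infty$ and omit all terms that refer to a second sample. Let $\kappa=1/n+1/m$.

**Slope:** The influence function is $\zeta_P(x)=K(\cdot,x)-\mu_K(P)$ for MMD and KSD, and $\zeta_P(x)=\frac{\mathrm d}{\mathrm dt}\Theta((1-t)P+t\delta_x)|_{t=0}$ for HSIC. A *direction* at $P$ is a function $\varphi$ with $\mathbb E_P\varphi=0$ and $\mathbb E_P\varphi^2=1$. Set
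$$C_\varphi=\|\mathbb E_P[\varphi\zeta_P]\|,\qquad \Sigma_P=\mathbb E_P[\zeta_P\otimes\zeta_P],\qquad \sigma(P)=\|\Sigma_P\|_{\rm op}^{1/2}=\sup_\varphi C_\varphi,$$
and $\sigma(P,Q)=\max\{\sigma(P),\sigma(Q)\}$. We call $\sigma(\mathbf P)$ the *slope* at $\mathbf P$.

## 3 Results

For an estimator $\hat F$ that is integrable under every $\mathbf P$, define
$$\operatorname{Bias}(\hat F)=\sup_{\mathbf P}|\mathbb E\hat F-F(\mathbf P)|,\qquad \operatorname{Risk}(\hat F)=\sup_{\mathbf P}\big(\mathbb E|\hat F-F(\mathbf P)|^2\big)^{1/2}.$$
The *bias-risk frontier* is
$$b(v)=\inf\big\{\operatorname{Bias}(\hat F):\operatorname{Risk}(\hat F)\le e^vn^{-1/2}\big\},\qquad v\in(0,\infty].$$
Thus $e^v$ is the factor by which the risk may exceed the parametric rate. To describe $b(v)$, let
$$I(x)=\sup_{\tau\ge0}(x\tau-\ln\cosh\tau)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),\qquad x\in[0,1],$$
$$\Lambda(k)=nI(k/n)+mI(k/m),\qquad k(v)=\max\{k\in[0,n]:\Lambda(k)\le v\}.$$
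The function $\Lambda$ is convex and increasing, and
$$\kappa k^2/2\le\Lambda(k)\le\kappa k^2.\tag{1}$$
All limits are taken as $n\to\infty$, along arbitrary sequences $m\ge n$ and $v\to\infty$; the value $v=\infty$ is allowed. We abbreviate $k=k(v)$. By (1), $k/\sqrt n\to\infty$.

For the lower bounds, we replace the line $(1+t\varphi)P_0$ by the circle
$$P_t=\big(\cos\tfrac t2+\varphi\sin\tfrac t2\big)^2P_0,$$
which has the same tangent at $t=0$. At a complex parameter $t+i\tau$, this measure has total variation $\cosh\tau$. As a result, the mean of an estimator within the risk budget has essentially no frequencies above $k$ along the circle. Such a function cannot approximate the corner $C_\varphi|t|$ better than $\beta C_\varphi/k$. The upper bounds show that this accuracy can be reached in all directions at once.

### 3.1 Maximum Mean Discrepancy

**Assumption 1.** The kernel $K$ is bounded, $D_K>0$, and $\mathcal P$ is the class of all probability measures.

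The kernel need not be continuous or characteristic.

**Theorem 2 (Bias-risk frontier of MMD).** Under Assumption 1,
$$b(v)\sim\frac{\beta\sigma}{k(v)},\qquad\text{with }\sigma=\frac{D_K}2.$$

Two corollaries make this formula explicit.

**Corollary 3 (Three risk budgets).** In the setting of Theorem 2, the following hold.

1. If $\operatorname{Risk}(\hat F)=\mathcal O(n^{-1/2})$, then $\operatorname{Bias}(\hat F)=\Omega(n^{-1/2})$.
2. If $v=o(n)$, then $b(v)\sim\beta\sigma\sqrt{\kappa/(2v)}$.
3. The least bias of any estimator is $b(\infty)\sim\beta\sigma/n$. It is attained asymptotically with risk at most $e^{\Lambda(n)}$, but not with risk at most $e^{(1-c)\Lambda(n)}$ for any fixed $c\in(0,1)$. For $m=n$, $e^{\Lambda(n)}=4^n$.

**Corollary 4 (Block averages).** In the setting of Theorem 2, apply an estimator to each of $N\to\infty$ independent data sets of sizes $(n,m)$ and average the results. The smallest risk of such an average is $(1+o(1))\beta\sigma/k(\tfrac12\ln N)$. If $\ln N=o(n)$, it is
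$$(1+o(1))\,\beta\sigma\sqrt{\frac{1/n+1/m}{\ln N}}.$$

**Remark 5.**

- **Difference to the minimax lower bound.** CKS bound the total error from below. By Corollary 3, rate-optimal estimators have a bias of that order. This conclusion uses only Proposition A.1, so it also holds under the assumptions of CKS, including for unbounded kernels.
- **Difference to known bias results.** Bińkowski et al. (2018) show that the bias cannot vanish. Theorem 2 gives its least value. For a Gaussian kernel on a Euclidean space, $D_K=\sqrt2$, so this value is asymptotically $0.198\ldots/n$ in every dimension.
- **Embeddings.** The minimax lower bounds of CKS extend to the mean embedding and the cross-covariance operator. The bias bounds do not, because for bounded kernels these have unbiased estimators with risk $\mathcal O(n^{-1/2})$.
- **Scope.** We do not determine the exact constant for bounded $v$. Our estimators establish sharpness and are not intended for computation.

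### 3.2 Hilbert-Schmidt Independence Criterion

**Assumption 6.** The kernels $K_i$ are continuous with $D_{K_i}>0$, $\mathcal P$ is the class of all probability measures, and one of the following holds.

(i) The domains are compact metric spaces, and HSIC vanishes only at product measures.

(ii) $d=2$, the domains are Euclidean spaces, and each $K_i$ is translation-invariant with $\mathcal H_{K_i}$ a dense subspace of $\mathcal C_0$, the continuous functions vanishing at infinity.

Condition (ii) covers the Gaussian, Laplace and Matérn kernels.

**Theorem 7 (Bias-risk frontier of HSIC).** Under Assumption 6, $b(v)\sim\beta\sigma/k(v)$, where $\sigma\in(0,\infty)$ is the supremum of $\sigma(P)$ over product measures. For $d=2$, $\sigma=D_{K_1}D_{K_2}/4$. Corollaries 3 and 4 hold with this $\sigma$ and $m=\infty$.

For two Gaussian kernels, the least bias is therefore asymptotically $0.140\ldots/n$, and attaining it requires risk $2^{n(1-o(1))}$.

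### 3.3 Kernel Stein Discrepancy

Let $\lambda_1$ be the largest eigenvalue of the integral operator of $K_{P_0}$ on $L^2(P_0)$.

**Assumption 8.** The domain is Polish, $K_{P_0}$ is continuous, $\lambda_1>0$, and:

(i) $\sup_{P\in\mathcal P}\mathbb E_PK_{P_0}(X,X)^j<\infty$ for every $j\ge1$;

(ii) $\mathcal P$ contains every probability measure with a $P_0$-density bounded by $1+K_{P_0}(x,x)/\lambda_1$;

(iii) every sequence in $\mathcal P$ whose KSD tends to zero converges weakly to $P_0$.

An example is a Gaussian target with the Langevin-Stein kernel built from $(1+\|x-y\|^2)^{-1/2}$, and $\mathcal P=\{P:\mathbb E_Pe^{\|X\|}\le C\}$ for a large $C$. This Stein kernel is unbounded. Conditions (i) and (ii) follow from the quadratic growth of $K_{P_0}(x,x)$, and (iii) from Gorham and Mackey (2017, Theorem 8).

**Theorem 9 (Bias-risk frontier of KSD).** Under Assumption 8, $b(v)\sim\beta\sigma/k(v)$ with $\sigma=\sqrt{\lambda_1}$. Corollaries 3 and 4 hold with this $\sigma$ and $m=\infty$.

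**Remark 10.**

- **Fixed target.** The statement holds for each target separately, with no supremum over $P_0$.
- **Difference to known spectral scales.** Gogolashvili (2026) contrasts the trace and the Hilbert-Schmidt norm of $\Sigma_{P_0}$ as scales for the risk. The frontier is governed by a third quantity, the operator norm $\lambda_1$.

## Appendix A. Proofs

The three theorems follow from a common lower bound, which uses Lemma B.1, and a common upper bound, which uses Lemmas B.2–B.6.

### A.1 The Common Lower Bound

**Proposition A.1.** Let $\varphi$ be a direction at $P_0$, where $F(P_0)=0$ for HSIC and KSD, and $P_0$ is arbitrary for MMD. If $\mathcal P$ contains every probability measure $P\le(1+\varphi^2)P_0$, then $\liminf k\,b(v)\ge\beta C_\varphi$.

*Proof.* Let $\operatorname{Risk}(\hat F)\le e^vn^{-1/2}$. Fix $\gamma\in(0,1)$ and put $\omega=(1+\gamma)k$.

We first **define the adversarial family**. For $z\in\mathbb C$, let $\psi_z=\cos(z/2)+\varphi\sin(z/2)$ and $P_z=\psi_z^2P_0$. Then
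$$P_z=P_0+\sin z\cdot\varphi P_0+\sin^2(z/2)\,(\varphi^2-1)P_0,\tag{2}$$
so $P_z$ has total mass one. For real $t$, Cauchy-Schwarz gives $\psi_t^2\le1+\varphi^2$. Hence $\mathcal P$ contains all $P_t$ and their mixtures. Since $\psi_{t+i\tau}=\psi_t\cosh(\tau/2)+i\psi_{t+\pi}\sinh(\tau/2)$, the total variation measure is
$$|P_{t+i\tau}|=\cosh^2(\tau/2)P_t+\sinh^2(\tau/2)P_{t+\pi}=\cosh\tau\cdot\bar P\quad\text{for some }\bar P\in\mathcal P.\tag{3}$$

If $k=n$, put $\alpha=1$. Otherwise define $\tanh\tau_1=k/n$, $\tanh\tau_2=k/m$, $\tau=\tau_1+\tau_2$ and $\alpha=\tau_1/\tau$. Set
$$g(z)=\int\hat F\,\mathrm d\big(P_{\alpha z}^n\otimes P_{-(1-\alpha)z}^m\big),\qquad f(t)=F\big(P_{\alpha t},P_{-(1-\alpha)t}\big).$$
The integral exists because each $|P_z|$ is bounded by a multiple of $\frac12(1+\varphi^2)P_0\in\mathcal P$. By (2), $g$ is a finite sum $\sum c_\xi e^{i\xi z}$ with real frequencies $\xi$. On $\mathbb R$ it is real, and $|g-f|\le\operatorname{Bias}(\hat F)$. Also by (2), uniformly in $\alpha$,
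$$0\le f(t)\le C|t|,\qquad \big|f(t)-C_\varphi|t|\big|\le Ct^2.\tag{4}$$

Next we **remove the high frequencies**. We claim that there is a real exponential sum $T$ with frequencies in $[-\omega,\omega]$ and $\|g-T\|_\infty=o(1/k)$. If $k=n$, take $T=g$. If $k<n$, then
$$v=\Lambda(k)=k\tau-n\ln\cosh\tau_1-m\ln\cosh\tau_2.\tag{5}$$
For $z=t+i\tau$, let $\bar{\mathbf P}$ consist of the probability measures that (3) associates with $P_{\alpha z}$ and $P_{-(1-\alpha)z}$. Then
$$|\operatorname{Im}g(z)|\overset{(a)}\le|g(z)-F(\bar{\mathbf P})|\overset{(b)}\le\cosh^n\tau_1\cosh^m\tau_2\ \mathbb E_{\bar{\mathbf P}}|\hat F-F(\bar{\mathbf P})|\overset{(c)}\le n^{-1/2}e^{k\tau}.$$
Here (a) holds as $F$ is real, (b) uses total mass one and (3), and (c) uses the risk budget and (5). Lemma B.1 now gives $T$ with
$$k\|g-T\|_\infty\le C\frac k{\sqrt n}\sqrt{k\tau}\,e^{-\gamma k\tau}\le Ck\tau\,e^{-\gamma k\tau}\to0,$$
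because $k^2/n\le2v\le2k\tau$ and $v\to\infty$.

Finally we **rescale at the corner**. Suppose that $\omega\operatorname{Bias}(\hat F)\to\ell<\infty$ along a subsequence. The functions $x\mapsto\omega(T-f)(x/\omega)$ are bounded by $\ell+o(1)$. A further subsequence converges weak-$*$ in $L^\infty(\mathbb R)$ to some $u$ with $\|u\|_\infty\le\ell$. By (4) and dominated convergence,
$$\omega T(x/\omega)\to C_\varphi|x|+u(x)$$
as tempered distributions. The Fourier transforms on the left are supported in $[-1,1]$, hence so is that of the limit. By Theorem C.2(i), the limit is a function of type 1, which gives $\ell\ge\beta C_\varphi$. Letting $\gamma\to0$ proves the claim. ∎

### A.2 The Common Upper Bound

**Proposition A.2.** Assume that $\sup_{P\in\mathcal P}\mathbb E_PK_i(X_i,X_i)^j<\infty$ for all $i\le d$ and $j\ge1$, where $X_i$ is the $i$-th component of an observation. Let $\sigma>0$ be such that $\limsup_j\sigma(\mathbf P_j)\le\sigma$ whenever $F(\mathbf P_j)\to0$. Then $\limsup k\,b(v)\le\beta\sigma$.

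*Proof.* Fix $\gamma>0$ and put $\sigma_j=\sigma+j\gamma$. Choose $\eta_0>0$ such that
$$F(\mathbf P)\le\eta_0\implies\sigma(\mathbf P)\le\sigma_1.\tag{6}$$
The moment assumption bounds $\sigma(\mathbf P)$ uniformly. Moreover, $\Theta=\mathbb E\,\Xi$ for a statistic $\Xi$ of $d$ observations per sample, with $\mathbb E\|\Xi\|^2\le M^2$ for a constant $M\ge1$. For HSIC, this statistic takes the $i$-th factor of the product term from the $i$-th observation. In particular, $F\le M$.

We use **two approximations of the absolute value**. By the definition of $\beta$, scaling and symmetrization, there is a real even function $B$ of type $1/\sigma_6$ such that $e_1(x)=|x|-B(x)$ satisfies $\|e_1\|_\infty\le\beta\sigma_7$. For a small $\varepsilon\in(0,1/\sigma_6)$, let
$$A(z)=\frac2{\pi\varepsilon}+\frac2\pi\int_0^\varepsilon\frac{1-\cos\xi z}{\xi^2}\,\mathrm d\xi,\qquad e_0(x)=|x|-A(x)=-\frac2\pi\int_\varepsilon^\infty\frac{\cos\xi x}{\xi^2}\,\mathrm d\xi.$$
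The function $e_0$ is continuous, bounded by $1/\varepsilon$, and vanishes at infinity. The derivative $A'$ has type $\varepsilon$ and is bounded by 2 on $\mathbb R$. The even function $W=B-A$ has type $1/\sigma_6$ and equals $e_0-e_1$ on $\mathbb R$. Theorem C.2(ii) therefore gives
$$\big|A(z)-|\operatorname{Re}z|\big|\le\frac3\varepsilon e^{\varepsilon|\operatorname{Im}z|},\qquad |W(z)|\le\|W\|_\infty e^{|\operatorname{Im}z|/\sigma_6}.\tag{7}$$

An even entire function of $\|\theta\|$ extends to complex vectors $\theta=x+iy$ by evaluating it at either root $\rho$ of $\rho^2=\langle\theta,\theta\rangle$. From $\operatorname{Re}\rho^2=\|x\|^2-\|y\|^2$ and $|\rho|^2\le\|x\|^2+\|y\|^2$, we get
$$|\operatorname{Im}\rho|\le\|y\|,\qquad\big||\operatorname{Re}\rho|-\|x\|\big|\le\|y\|.\tag{8}$$

By passing to subsequences, it suffices to treat the cases $k=o(n)$ and $k\ge c_0n$ with fixed $c_0>0$. In each, we find an estimator within the risk budget with $k\operatorname{Bias}\le\beta\sigma_7+\gamma+o(1)$. Letting $\gamma\to0$ then finishes the proof.

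#### Case 1: $k=o(n)$

We **define the estimator** through
$$H(z)=k^{-1}\big[A(kz)+e^{-kz^2}W(kz)\big]=\sum_{j\ge0}c_jz^{2j}.$$
On $|z|=e(M+1)$ we have $|H|\le e^{C_0k}$ for a constant $C_0$. Cauchy's estimate gives $|c_j|(M+1)^{2j}\le e^{C_0k-2j}$. Let $H_J$ be the sum over $j\le J=\lceil(C_0+1)k\rceil$. Then
$$|H(z)-H_J(z)|\le e^{-k}\ \ (|z|\le M+1),\qquad |H_J(z)|\le2e^{C_0k}(1+|z|)^{2J}\ \ (z\in\mathbb C).\tag{9}$$

Let $\Phi(x)=K(\cdot,x)$ for MMD and KSD, and $\Phi(x)=(K(\cdot,x),K_1(\cdot,x_1),\dots,K_d(\cdot,x_d))$ for HSIC. Let $u$ be the mean of $\Phi$, or the pair of means for MMD. Then $\Theta=\vartheta(u)$ for a continuous polynomial $\vartheta$ of degree $d$. Thus $\mathcal G(u)=H_J(\|\vartheta(u)\|)$ is a polynomial of degree at most $2dJ=o(n)$. Let $\hat F$ be its unbiased estimator from Lemma B.2.

We **control the bias**. For real $x$,
$$|x|-kH(x/k)=(1-e^{-x^2/k})e_0(x)+e^{-x^2/k}e_1(x).$$
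The first term tends to zero uniformly, since $e_0$ vanishes at infinity. With (9), this gives $k\operatorname{Bias}(\hat F)\le\beta\sigma_7+o(1)$.

We **control the risk**. In the notation of Lemma B.2,
$$\mathbb E|\hat F-F|^2=\mathbb E|\mathcal G(u+h)-F|^2.$$
For a small fixed $\eta>0$, let $E$ be the event that $\|h\|\le\eta$, $\Gamma_1\ge(1-\eta)n$ and $\Gamma_2\ge(1-\eta)m$. Apply Markov's inequality with the moment bound of Lemma B.2 at $j=\lfloor cn\rfloor$, for a small $c=c(\eta)$. Together with Chernoff's bound for the gamma variables, this gives $\Pr(E^c)\le e^{-cn}$, after decreasing $c$. The same moment bound and (9) give $\mathbb E|\mathcal G(u+h)|^4\le e^{Ck}$. By Cauchy-Schwarz, $E^c$ contributes at most $e^{Ck-cn/2}=o(1/n)$.

On $E$, write $\vartheta(u+h)=x+iy$. Taylor's formula gives
$$\|x+iy-\Theta\|\le C\|h\|\le C\eta,\qquad \|y\|\le s(h):=\|\vartheta'(u)\operatorname{Im}h\|+C\eta\|h\|,$$
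with $C$ independent of $\eta$ and $\varepsilon$. For small $\eta$, (7)–(9) yield
$$|\mathcal G(u+h)-F|\le e^{-k}+C\|h\|+\frac{C_\varepsilon}k\Big[e^{\varepsilon k\|y\|}+e^{k\|y\|/\sigma_6+k\|y\|^2-k\|x\|^2}\Big].\tag{10}$$
Given the gamma variables, $\vartheta'(u)\operatorname{Im}h$ is Gaussian with covariance $\frac12(\Sigma_P/\Gamma_1+\Sigma_Q/\Gamma_2)$. If they satisfy the bounds defining $E$, then $s(h)$ has conditional mean at most $C\sqrt\kappa$. As a function of standard Gaussian coordinates, it is Lipschitz with constant $(\sigma(\mathbf P)+C\eta)\sqrt{\kappa/2}$. Theorem C.3 gives, for $a>0$,
$$\mathbb E\big[e^{2a\|y\|}\mathbf 1_E\big]\le\exp\big(Ca\sqrt\kappa+a^2\kappa(\sigma(\mathbf P)+C\eta)^2\big).\tag{11}$$

For the first exponential in brackets in (10), use (11) with $a=\varepsilon k$ and $\varepsilon$ small. For the second, there are two possibilities.

- If $F>\eta_0$, it is at most 1 for small $\eta$, because $\|x\|\ge\eta_0/2$ and $\|y\|\le C\eta$.
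- If $F\le\eta_0$, use (11) with $a=k(1/\sigma_6+C\eta)$, and note that $\sigma(\mathbf P)\le\sigma_1<\sigma_6$ by (6).

Since $\kappa k^2\to\infty$, for small $\eta$ we obtain
$$\mathbb E|\hat F-F|^2\le\frac Cn+\frac C{k^2}e^{(1-c)\kappa k^2}\overset{(a)}\le\frac Cne^{2(1-c)v}\overset{(b)}\le\frac{e^{2v}}n$$
for large $n$. Here (a) follows from (1) and $k\ge\sqrt n$, and (b) from $v\to\infty$.

#### Case 2: $k\ge c_0n$

Now $v\ge\Lambda(k)\ge c_0^2n/2$, so factors $e^{o(n)}$ in the risk are harmless. We estimate the terms involving $A$ and $W$ separately.

We first **estimate the coarse approximation**. Write $A(kz)/k=\sum c_jz^{2j}$. By (7) and Cauchy's estimate on $|z|=eM$, we have $|c_j|M^{2j}\le Ce^{3\varepsilon Mn-2j}$. For $j\le n/(2d)$, the data contain $2j$ independent copies of $\Xi$. The product of their $j$ pairwise inner products is unbiased for $F^{2j}$ and has $L^2$ norm at most $M^{2j}$. Let $\hat F_0$ be the sum of these products with coefficients $c_j$. Choosing $3\varepsilon M\le\min\{c_0^2/4,1/(2d)\}$ gives
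$$\mathbb E\hat F_0=A(kF)/k+\mathcal O(e^{-n/(2d)}),\qquad(\mathbb E\hat F_0^2)^{1/2}\le Ce^{\Lambda(k)/2}.\tag{12}$$

We then **estimate the correction**. Fix a small $\delta\in(0,\gamma)$. Lemma B.3 maps the observations randomly to an alphabet of size $S\le n^{1/8}$. Let $\mathbf p$ be their resulting law, or pair of laws, and let $\tilde F$ and $\tilde\sigma$ be its discrepancy and slope. With probability at least $1-\delta$,
$$|\tilde F-F|\le\delta F+n^{-2},\qquad\tilde\sigma\le\sigma(\mathbf P)+\delta.\tag{13}$$
Lemma B.5 gives a polynomial $T$, of degree at most $k'=\lfloor k\sigma_5/\sigma_6\rfloor$ in each argument, with
$$T(\mathbf p)=\chi(\mathbf p)W(k\tilde F)+o(1)$$
uniformly. Here $0\le\chi\le1$, and $\chi=1-o(1)$ when $\tilde\sigma\le\sigma_2$.

Apply Lemma B.6 in each argument, keeping only $\min\{m,n^2\}$ observations of the second sample. Since $n^2I(k'/n^2)\le1$, this gives an unbiased estimator $\hat T$ of $T(\mathbf p)$ with
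$$|\hat T|\le C(n^2+1)^{2S}e^{\Lambda(k')}\le\exp\big((\sigma_5/\sigma_6)\Lambda(k)+o(n)\big),$$
where the last step uses the convexity of $\Lambda$. Define $\hat F=\hat F_0+k^{-1}\mathbb E[\hat T\mid\text{data}]$. By (12),
$$\operatorname{Risk}(\hat F)\le e^{(1-c)\Lambda(k)}\le e^vn^{-1/2}$$
for large $n$.

It remains to **control the bias**. Using $W=e_0-e_1$,
$$k|\mathbb E\hat F-F|\le\|e_1\|_\infty+\mathbb E|e_0(k\tilde F)-e_0(kF)|+|e_0(kF)|\,\mathbb E(1-\chi)+o(1).$$
By (13), the second term is eventually at most
$$2\delta/\varepsilon+\sup\{|e_0(x')-e_0(x)|:x\ge0,\ |x'-x|\le\delta(x+1)\}.$$
This tends to zero with $\delta$, since $e_0$ is continuous and vanishes at infinity. If $F>\eta_0$, the third term is $o(1)$ because $kF\ge k\eta_0\to\infty$. If $F\le\eta_0$, it is at most $\delta/\varepsilon+o(1)$ by (6) and (13). For small $\delta$, we conclude that $k\operatorname{Bias}(\hat F)\le\beta\sigma_7+\gamma+o(1)$. ∎

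### A.3 Proof of Theorem 2

A function in the unit ball of $\mathcal H_K$ has oscillation at most $D_K$, hence variance at most $D_K^2/4$. Thus $\sigma(P)\le D_K/2$ for all $P$, and Proposition A.2 gives the upper bound.

For the lower bound, take $x,y$ with distinct features, $P_0=(\delta_x+\delta_y)/2$, and a measurable $\varphi$ with $\varphi(x)=1$ and $\varphi(y)=-1$. Then $C_\varphi=\|K(\cdot,x)-K(\cdot,y)\|/2$. Apply Proposition A.1 and take the supremum over $x,y$. ∎

### A.4 Proofs of Corollaries 3 and 4

These arguments use only the formula $b(v)\sim\beta\sigma/k(v)$, so they apply to all three discrepancies.

For part 1 of Corollary 3, suppose that $\sqrt n\operatorname{Bias}(\hat F)\le\delta_n$ along a subsequence, where $0<\delta_n\to0$. The estimator eventually meets the budget $v=1/\delta_n$. By (1), $k(v)\le\sqrt{2n/\delta_n}$, so $\sqrt n\operatorname{Bias}(\hat F)\ge c\sqrt{\delta_n}$. This is a contradiction.

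Part 2 follows from $I(x)\sim x^2/2$ as $x\to0$.

For part 3, $k(v)=n$ when $v\ge\Lambda(n)$. Conversely, $n\ln2\le\Lambda(n)\le2n\ln2$, and $\Lambda(xn)/n$ is continuous at $x=1$ uniformly in $m\ge n$. Hence $v=(1-c)\Lambda(n)+\frac12\ln n$ implies $\limsup k(v)/n<1$.

For Corollary 4, put $v=\frac12\ln N$. At each $\mathbf P$, the mean squared error of the average equals the squared bias plus $1/N$ times the single-block variance. Take a nearly optimal estimator for the budget $(1-\gamma)v$. Its variance contribution is at most $N^{-\gamma}/n=o(k(v)^{-2})$, because $k(v)^2\le n\ln N$. Convexity gives $k((1-\gamma)v)\ge(1-\gamma)k(v)$, and letting $\gamma\to0$ proves the upper bound.

Conversely, suppose the average has risk at most $\beta\sigma/k(v)$. The single-block risk is then at most $\sqrt N\beta\sigma/k(v)\le e^vn^{-1/2}$ for large $n$. Hence the bias, and so the risk of the average, is at least $b(v)$. ∎

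### A.5 Proof of Theorem 7

We first **evaluate $\sigma$**. It is finite since the kernels are bounded. Take the product of $d$ two-point measures as in Section A.3, and the product $\varphi$ of their directions. This $\varphi$ is orthogonal to functions of a single component, so $C_\varphi$ factorizes and $\sigma\ge\prod_i(D_{K_i}/2)>0$.

For $d=2$, put $\bar\phi_i(x_i)=K_i(\cdot,x_i)-\mu_{K_i}(P|_i)$, with covariance operator $\Sigma_i$. Then $\zeta_P=\bar\phi_1\otimes\bar\phi_2-\Theta(P)$. At a product measure, $\Sigma_P=\Sigma_1\otimes\Sigma_2$, which gives $\sigma=D_{K_1}D_{K_2}/4$.

Proposition A.1, applied at all product measures, gives the lower bound. For the upper bound we **verify the slope condition** of Proposition A.2.

Under Assumption 6(i), the set of probability measures is weakly compact. With $\Phi$ as in Case 1, the maps $P\mapsto\mathbb E_P\Phi$ and $P\mapsto\mathbb E_P[\Phi\otimes\Phi]$ are continuous in norm. Hence $F$ and $\sigma(\cdot)$ are continuous. If $F(P_j)\to0$, every limit point of $(P_j)$ is a product measure, and the condition follows.

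Under Assumption 6(ii), let $\nu=P-P|_1\otimes P|_2$ and $\bar K_i(x,y)=\langle\bar\phi_i(x),\bar\phi_i(y)\rangle$. The operator $R_P=\mathbb E_P[(\bar\phi_1\otimes\bar\phi_2)^{\otimes2}]$ dominates $\Sigma_P$, and
$$\|R_P-\Sigma_1\otimes\Sigma_2\|_{\rm HS}^2=\iint\bar K_1(x_1,y_1)^2\bar K_2(x_2,y_2)^2\,\mathrm d\nu(x)\,\mathrm d\nu(y).\tag{14}$$
Up to a bounded additive constant, $\bar K_i(\cdot,y_i)^2$ is a signed mixture of the functions $K_i(\cdot,a)$ and $K_i(\cdot,a)K_i(\cdot,a')$, with uniformly bounded total variation. Modulo translations, these functions form a relatively compact subset of $\mathcal C_0$. Indeed, $K_i(\cdot,0)K_i(\cdot,a)$ depends continuously on $a$ and tends to zero uniformly as $\|a\|\to\infty$.

The space $\mathcal H_{K_i}$ is dense in $\mathcal C_0$ and has a translation-invariant norm. Thus, for every $\delta>0$, the function $\bar K_i(\cdot,y_i)^2$ is uniformly within $\delta$ of a constant plus an RKHS function of norm at most $C_\delta$. Here $C_\delta$ does not depend on $P$ or $y_i$. As $\nu$ annihilates functions of one component, (14) is at most $2C_\delta^2F(P)+C\delta$. It therefore tends to zero with $F(P)$. Since $\|\Sigma_1\otimes\Sigma_2\|_{\rm op}\le\sigma^2$, the condition follows. ∎

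### A.6 Proof of Theorem 9

The operator $\Sigma_{P_0}$ has the same non-zero eigenvalues as the integral operator of $K=K_{P_0}$. Let $f\in\mathcal H_K$ be a unit eigenvector for $\lambda_1$. Then $\varphi=f/\sqrt{\lambda_1}$ is a direction with $C_\varphi=\sqrt{\lambda_1}$ and $\varphi(x)^2\le K(x,x)/\lambda_1$. Assumption 8(ii) and Proposition A.1 give the lower bound.

If $F(P_j)\to0$, then $P_j\to P_0$ weakly by Assumption 8(iii). Assumption 8(i) supplies uniform integrability, so
$$\big\|\mathbb E_{P_j}[K(\cdot,X)^{\otimes2}]-\Sigma_{P_0}\big\|_{\rm HS}^2=\iint K^2\,\mathrm d(P_j-P_0)^{\otimes2}\to0.$$
Hence $\limsup\sigma(P_j)\le\sqrt{\lambda_1}$, and Proposition A.2 applies. ∎

## Appendix B. Auxiliary Results

Lemma B.1 removes high frequencies, and Lemma B.2 computes the risk of a U-statistic. Lemma B.3 reduces the sample space to a small alphabet. Lemmas B.4 and B.5 construct a polynomial on the resulting simplex, and Lemma B.6 bounds its unbiased estimator.

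**Lemma B.1 (Frequency truncation).** Let $g(t)=\sum c_\xi e^{i\xi t}$ be a finite sum with real frequencies that is real on $\mathbb R$. Assume $|\operatorname{Im}g(t+i\tau)|\le U$ for all real $t$. If $\omega\tau\ge1$, there is a real exponential sum $T$ with frequencies in $[-\omega,\omega]$ such that
$$\|g-T\|_\infty\le CU\sqrt{\omega\tau}\,e^{-\omega\tau}.$$

*Proof.* By rescaling, assume $\tau=1$. Then $h(t)=\operatorname{Im}g(t+i)=i\sum c_\xi\sinh(\xi)e^{i\xi t}$. Let $q(\xi)=1/\sinh\xi$ for $|\xi|\ge\omega$, and interpolate linearly in between. By Cauchy-Schwarz and Plancherel, $q$ is the Fourier transform of a function $w$ with
$$\|w\|_1\le C(\|q\|_2+\|q'\|_2)\le C\sqrt\omega\,e^{-\omega}.$$
The sum $g+i\,w*h$ has coefficients $c_\xi(1-q(\xi)\sinh\xi)$, which vanish for $|\xi|\ge\omega$. Take $T$ to be its real part. ∎

The next identity combines the decomposition of Hoeffding (1948) with the Gaussian isometry of Bargmann (1961).

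**Lemma B.2 (Risk of a U-statistic).** Let $\Phi$ take values in a separable Hilbert space and be square integrable under $P$ and $Q$. Put $u=(\mathbb E_P\Phi,\mathbb E_Q\Phi)$. Let $\mathcal G$ be a continuous real polynomial of degree at most $n$ in its first argument and at most $m$ in its second.

Let $Z_1=(Z'+iZ'')/\sqrt2$, where $Z',Z''$ are independent centered Gaussians with the covariance of $\Phi$ under $P$. Define $Z_2$ likewise for $Q$. Let $\Gamma_1,\Gamma_2$ be gamma variables with unit scale and shapes $n+1,m+1$. Take these four objects independent, and set $h=(Z_1/\sqrt{\Gamma_1},Z_2/\sqrt{\Gamma_2})$.

There is an unbiased estimator $\hat{\mathcal G}$ of $\mathcal G(u)$, not depending on $(P,Q)$, such that
$$\mathbb E|\hat{\mathcal G}-a|^2=\mathbb E|\mathcal G(u+h)-a|^2\qquad(a\in\mathbb R).$$
Moreover, $\mathbb E\|Z_l/\sqrt{\Gamma_l}\|^{2j}\le(j\,\mathbb E\|Z_l\|^2/n)^j$ for $l=1,2$ and $1\le j\le n$.

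*Proof.* Consider one sample first. Let $\hat{\mathcal G}$ be the unique symmetric multi-affine function of the $n$ observed features that agrees with $\mathcal G$ on the diagonal. Expand $\mathcal G(u+w)=\sum_j\mathcal G_j(w,\dots,w)$ in symmetric multilinear forms. By uniqueness, $\hat{\mathcal G}$ is the sum of the U-statistics with kernels $\mathcal G_j(\Phi(X_1)-u,\dots,\Phi(X_j)-u)$.

These U-statistics are degenerate and mutually orthogonal. Their second moments are $V_j/\binom nj$, where $V_j$ is the second moment of the kernel. On the other side, the variables $\mathcal G_j(Z_1,\dots,Z_1)$ are orthogonal by circular symmetry. Expanding in an eigenbasis of the covariance shows that their second absolute moments are $j!V_j$. The identity follows from $\mathbb E\Gamma_1^{-j}=(n-j)!/n!$.

For two samples, the same computation applies to each bihomogeneous term, with the factor $\binom nj^{-1}\binom m{j'}^{-1}$.

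Finally, $\|Z_l\|^2$ is a non-negative combination of exponential variables. Minkowski's inequality gives $\mathbb E\|Z_l\|^{2j}\le j!(\mathbb E\|Z_l\|^2)^j$, and $\binom mj\ge\binom nj\ge(n/j)^j$ gives the moment bound. ∎

We now define the **reduction to a finite alphabet**. Fix an integer $r\ge1$ and $c_1>0$, and let $L=\lceil n^{c_1}\rceil$. For orthonormal bases $(f_{ij})_j$ of $\mathcal H_{K_i}$ and independent standard Gaussians $g_{ij}\in\mathbb R^r$, put
$$\mathsf G_if=r^{-1/2}\sum_j\langle f,f_{ij}\rangle g_{ij}.$$
Map an observation $x$ to $(\mathsf G_iK_i(\cdot,x_i))_{i\le d}$, with value zero where a series diverges. Clip every coordinate to $[-L,L]$. Then round it to a neighboring point of $L^{-1}\mathbb Z$, without bias and independently across coordinates and observations.

Given the $g_{ij}$, each resulting sample is i.i.d. on an alphabet of size $S=(2L^2+1)^{rd}$. We write $\tilde\Theta,\tilde F,\tilde\zeta,\tilde\Sigma,\tilde\sigma$ for the quantities of Section 2 on this alphabet, with linear kernels on $\mathbb R^r$. For given $r$, a small enough $c_1$ ensures $S\le n^{1/8}$ for large $n$.

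**Lemma B.3 (Preservation of discrepancy and slope).** Assume the moment condition of Proposition A.2. For every $\delta>0$ there is an $r$ with the following property. For every fixed $c_1>0$, all large $n$ and all $\mathbf P$, (13) holds with probability at least $1-\delta$.

*Proof.* The map $\mathsf G=\otimes_i\mathsf G_i$ extends to a linear isometry from $\mathcal H_K$ into the square integrable random vectors in $\mathbb R^{r^d}$. It therefore commutes with Bochner integrals.

Applying one $\mathsf G_i$ to one factor of a finite tensor multiplies its squared norm by a convex combination of $\chi_r^2/r$ variables, as the singular value decomposition shows. Iteration and density give $\mathbb E\|\mathsf Gf\|^4\le(1+2/r)^d\|f\|^4$. By polarization,
$$\mathbb E\big(\langle\mathsf Gf,\mathsf Gf'\rangle-\langle f,f'\rangle\big)^2\le\big((1+2/r)^d-1\big)\|f\|^2\|f'\|^2.\tag{15}$$

Before clipping and rounding, the discrepancy is $\|\mathsf G\Theta\|$ and the influence function is $\mathsf G\zeta_P$. The squared slope is then the norm of the integral operator on $L^2(P)$ with kernel $\langle\mathsf G\zeta_P(x),\mathsf G\zeta_P(x')\rangle$. By (15), its expected squared Hilbert-Schmidt distance from the original operator is at most $C/r$. For large $r$, Markov's inequality shows that, with probability at least $1-\delta/2$, the discrepancy changes by at most $\delta F$ and the slope by at most $\delta/2$.

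Now fix $r$. The projected features have uniformly bounded moments of every order, jointly over $X$ and the $g_{ij}$. Clipping thus changes them by $\mathcal O(n^{-3})$ in every fixed $L^j$ norm. Rounding leaves their means and the mean of their tensor product unchanged. Hölder's inequality gives $\mathbb E\|\tilde\Theta-\mathsf G\Theta\|=\mathcal O(n^{-3})$.

The entries of $\tilde\Sigma$ are fixed polynomials in finitely many feature moments. Clipping and rounding change them by $\mathcal O(1/L+n^{-3})$ in expectation. Another application of Markov's inequality completes the proof. ∎

For $\tau\ge0$, let $\mathcal Z_\tau$ be the set of coordinatewise squares
$$z=\big(a\cosh\tfrac\tau2+ib\sinh\tfrac\tau2\big)^2,\qquad a,b\in\mathbb R^S\text{ orthonormal}.$$
Taking coordinatewise square roots shows that $\mathcal Z_\tau=\{z\in\mathbb C^S:\sum z_y=1,\ \|z\|_1=\cosh\tau\}$.

**Lemma B.4 (Approximation on the simplex).** Let $S\ge4$. There are linear operators $\Pi_j$ from the continuous functions on $\Delta_S$ to the polynomials of degree at most $j$, with norm at most $(2j+1)^S$ for the supremum norm, such that the following holds. If $\Psi$ is entire on $\mathbb C^S$ and $|\Psi|\le U$ on $\mathcal Z_\tau$, where $\tau>0$, then
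$$\|\Psi-\Pi_j\Psi\|_{\infty}\le U\sum_{l>j}(2l+1)^{2S}e^{-l\tau}.$$

*Proof.* Expand $f(a)=\Psi(a^2)$ into spherical harmonics $f_\ell$ on the unit sphere. Each $f_\ell$ is even in every coordinate. Hence only degrees $\ell=2l$ occur, and $f_{2l}$ is a polynomial of degree at most $l$ in $p=a^2$. Put $\Pi_j\Psi=\sum_{l\le j}f_{2l}$. The norm bound follows from Theorem C.4(i).

By Theorem C.4(ii), $\int (M_tf)\overline{f_\ell}=G_\ell(t)\|f_\ell\|_2^2$ for real $t$. Both sides are entire in $t$, so the identity holds at $t=i\tau/2$. There $|M_tf|\le U$. Keeping one term in the formula for $G_\ell$ gives $G_\ell(i\tau/2)\ge(\ell+1)^{-S}e^{\ell\tau/2}$. Thus
$$\|f_\ell\|_\infty\le(\ell+1)^S\|f_\ell\|_2\le U(\ell+1)^{2S}e^{-\ell\tau/2}.$$
Summing over $\ell=2l>2j$ proves the claim. ∎

**Lemma B.5 (Approximation where the slope is small).** In Case 2 of Proposition A.2, fix $r$ and take $c_1$ sufficiently small. Let
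$$\chi(p)=\exp\big(-\operatorname{tr}\big[(\tilde\Sigma_p/\sigma_3^2)^L\big]\big),\qquad\chi(p,p')=\chi(p)\chi(p').$$
Then $0\le\chi\le1$, and $\chi=1-o(1)$ uniformly where $\tilde\sigma\le\sigma_2$. The function $\Psi=\chi\,W(k\tilde F)$ is uniformly within $o(1)$ of a polynomial of degree at most $k'=\lfloor k\sigma_5/\sigma_6\rfloor$ in each argument.

*Proof.* The trace is non-negative, and it is at most $r^d(\sigma_2/\sigma_3)^{2L}$ where $\tilde\sigma\le\sigma_2$. This proves the claims about $\chi$.

The maps $\tilde\Theta$ and $\tilde\Sigma$ are polynomials of bounded degree in the probability vector, and $W$ is even. Hence $\Psi$ is entire. The multilinear forms of these polynomials have norm at most $CL^C$ with respect to $\ell_1$, where $C$ depends only on $r$ and $d$.

Put $\tau=n^{-1/2}$. For MMD, keep the second argument fixed in $\Delta_S$. A point of $\mathcal Z_\tau$ has the form
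$$z=p+i\sinh\tau\cdot ab+\sinh^2(\tau/2)(a^2-b^2),\qquad p=a^2\in\Delta_S.$$
The derivative of $\tilde\Theta$ at $p$ along $ab$ is $\sum_ya_yb_y\tilde\zeta_p(y)$. By Cauchy-Schwarz, its norm is at most $\tilde\sigma(p)$. For small $c_1$ and large $n$, we therefore have $L,S,\tilde\sigma(p)\le n^{1/8}$ and
$$\|\operatorname{Im}\tilde\Theta(z)\|\le\tau\tilde\sigma(p)+n^{-7/8},\qquad\|\tilde\Sigma_z-\tilde\Sigma_p\|_{\rm op}\le\sigma_3^2n^{-3/8}.$$

Put $\lambda=\tilde\sigma(p)^2/\sigma_3^2$. The traces defining $\chi(z)$ and $\chi(p)$ differ by at most
$$r^d\big[(\lambda+n^{-3/8})^L-\lambda^L\big]=o(1)\max\{1,\lambda\}^L.$$
The trace at $p$ is at least $\lambda^L$, so $|\chi(z)|\le\exp(1-\lambda^L/2)$. With (7) and (8),
$$|\Psi(z)|\le\exp\big(-\lambda^L/2+k\tau\tilde\sigma(p)/\sigma_6+Cn^{1/8}\big)\le\exp\big(k\tau\sigma_4/\sigma_6+Cn^{1/8}\big).$$
The last inequality is immediate if $\tilde\sigma(p)\le\sigma_4$. Otherwise it holds because $\lambda^L\ge(\sigma_4/\sigma_3)^{2L}$ exceeds every fixed power of $n$.

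In Lemma B.4 with $j=k'$, consecutive terms of the sum have ratio at most $e^{-\tau/2}$ for large $n$. Since $k\tau\ge c_0\sqrt n$,
$$\|\Psi-\Pi_{k'}\Psi\|_\infty\le\exp\big(-k\tau\gamma/\sigma_6+Cn^{1/8}\ln n\big)\le e^{-c\sqrt n}.$$
This proves the one-sample case. For MMD, the same bound holds for the operator $\Pi'_{k'}$ acting on the second argument. Hence
$$\|\Psi-\Pi_{k'}\Pi'_{k'}\Psi\|_\infty\le\big(1+(2k'+1)^S\big)e^{-c\sqrt n}=o(1).\qquad∎$$

**Lemma B.6 (Unbiased estimation on the simplex).** Let $T$ be a polynomial of degree at most $j\le n$ with $|T|\le U$ on $\Delta_S$. From $n$ observations with law $p$, there is an unbiased estimator $\hat T$ of $T(p)$, linear in $T$, with
$$|\hat T|\le U(n+1)^Se^{nI(j/n)}.$$

*Proof.* For orthonormal $a,b$, the function $t\mapsto T((a\cos\frac t2+b\sin\frac t2)^2)$ is a trigonometric polynomial of degree at most $j$, bounded by $U$. Theorem C.2(ii) gives $|T|\le Ue^{j\tau}$ on $\mathcal Z_\tau$.

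Define $\hat T$ on count vectors $\mathbf c$ with total $n$ by the polynomial identity
$$\Big(\sum z_y\Big)^nT\Big(z\big/\sum z_y\Big)=\sum_{\mathbf c}\hat T(\mathbf c)\binom n{\mathbf c}z^{\mathbf c}.$$
Setting $z=p$ shows that $\hat T$ is unbiased. If $\|z\|_1=1$ and $|\sum z_y|=1/\cosh\tau$, the left side has modulus at most $Ue^{j\tau}/\cosh^n\tau\le Ue^{nI(j/n)}$. By continuity, this bound also holds when $\sum z_y=0$.

Cauchy's estimate on the torus $|z_y|=c_y/n$ gives
$$|\hat T(\mathbf c)|\binom n{\mathbf c}(\mathbf c/n)^{\mathbf c}\le Ue^{nI(j/n)}.$$
Under the law $\mathbf c/n$, the vector $\mathbf c$ is the most likely of at most $(n+1)^S$ count vectors. The factor multiplying $|\hat T(\mathbf c)|$ is therefore at least $(n+1)^{-S}$. ∎

## Appendix C. External Results

**Theorem C.1 (Bernstein's constant; Bernstein, 1914; Varga and Carpenter, 1985; see also Lubinsky, 2007).** Let $E_j$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $j$. Then $jE_j\to0.280169\ldots$, and this limit equals the error of best uniform approximation of $|x|$ on $\mathbb R$ by functions of type 1.

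**Theorem C.2 (Functions of exponential type; Hörmander, 1990, Theorem 7.3.1; Boas, 1954, Chapter 6).**

(i) A tempered distribution whose Fourier transform is supported in $[-\omega,\omega]$ is the restriction to $\mathbb R$ of a function of type $\omega$.

(ii) If $W$ has type $\omega$ and is bounded on $\mathbb R$, then $|W(z)|\le e^{\omega|\operatorname{Im}z|}\sup_{\mathbb R}|W|$.

**Theorem C.3 (Gaussian concentration; Boucheron et al., 2013, Theorem 5.5).** If $s$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{a(s-\mathbb Es)}\le e^{a^2\ell^2/2}$ for all real $a$. By finite-dimensional approximation, this extends to continuous seminorms of Gaussian vectors in separable Hilbert spaces.

**Theorem C.4 (Spherical harmonics; see Dai and Xu, 2013).** Equip the unit sphere of $\mathbb R^S$, $S\ge4$, with its uniform probability measure.

(i) A polynomial $f$ of degree at most $\ell$ satisfies $\|f\|_\infty\le(\ell+1)^{S/2}\|f\|_2$ on the sphere.

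(ii) Let $M_tf(a)$ be the average of $f(a\cos t+b\sin t)$ over unit vectors $b\perp a$. For real $t$, this operator is self-adjoint and multiplies harmonics of degree $\ell$ by the normalized Gegenbauer polynomial
$$G_\ell(t)=\binom{\ell+S-3}\ell^{-1}\sum_{j=0}^\ell\frac{(S/2-1)_j\,(S/2-1)_{\ell-j}}{j!\,(\ell-j)!}\,e^{i(\ell-2j)t},$$
where $(x)_j$ is the rising factorial.

## References

M. Baran. Plurisubharmonic extremal functions and complex foliations for the complement of convex sets in $\mathbb R^n$. *Michigan Mathematical Journal*, 39, 1992.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14, 1961.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37, 1914.

M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.

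R. P. Boas. *Entire Functions*. Academic Press, 1954.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

J. Cribeiro-Ramallo, A. Aich, F. Kalinke, A. B. Aich, and Z. Szabó. The minimax lower bound of kernel Stein discrepancy estimation. arXiv:2510.15058, 2025.

J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.

F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 2023.

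H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17, 1989.

D. Gogolashvili. Minimax estimation of kernel Stein discrepancy: Trace versus Hilbert-Schmidt scales. arXiv:2607.03367, 2026.

J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*, 2005.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13, 2012.

K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 80, 2012.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

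J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

F. Kalinke and Z. Szabó. The minimax rate of HSIC estimation for translation-invariant kernels. *NeurIPS*, 2024.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constructive Approximation*, 25, 2007.

N. Pfister, P. Bühlmann, B. Schölkopf, and J. Peters. Kernel-based tests for joint independence. *Journal of the Royal Statistical Society, Series B*, 80, 2018.

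Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Transactions of the American Mathematical Society*, 105, 1962.

I. Tolstikhin, B. Sriperumbudur, and B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*, 2016.

R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constructive Approximation*, 1, 1985.
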